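\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\ropt}{\mathit{ratio}^{opt}}
\newcommand{\uopt}{\mathit{util}^{opt}}

\begin{document}

\title{A Short Proof of the Drift-Plus-Penalty Ratio Theorem for Renewal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Neely's drift-plus-penalty ratio algorithm, which optimizes time
averages in a system whose frame lengths depend on the control decisions. Its
performance theorem states that the average penalty is within $O(1/V)$ of
optimal, and that the constraints hold both in expectation and with
probability 1. We give a short, self-contained proof with the original
assumptions and constants. Weak duality replaces the construction of a
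near-optimal i.i.d. algorithm. One convergent series, formed from the terms of
the drift inequality, replaces both the rate stability theorem and the
martingale strong law behind the probability 1 statement. The same argument
proves the companion theorem on concave utility maximization.
\end{abstract}

\section{Introduction}

Suppose a controller runs a system over back-to-back \emph{renewal frames}, such
as the processing intervals of successive tasks. The policy it picks for a frame
determines the joint law of the frame length and of several penalties. It wants
to make one penalty small per unit time while holding the others below given
levels. Neely \cite{renewal} solves this problem by assigning a virtual queue to
each constraint and minimizing a \emph{drift-plus-penalty ratio} on each frame.
Theorem 1 of \cite{renewal} is the performance guarantee for this algorithm, and
Theorem 2 there extends it to concave utilities.

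The proof in \cite{renewal} is a brief drift calculation supported by four other
results. First, i.i.d. algorithms come arbitrarily close to optimality, by
convexity of the set of achievable expectations \cite[Appendix A]{renewal}.
Second, mixing policies cannot lower the ratio \cite[Section V-B]{renewal}.
Third, queues with bounded quadratic drift grow sublinearly with probability 1.
This is quoted from \cite[Theorem 3]{stability}, whose proof treats a sparse
sequence of times and then controls the increments between those times. Fourth,
to pass from averages per frame to averages per unit time, one uses that elapsed
time grows linearly in the number of frames. This step is implicit in the proof
of Theorem 1. It is stated in \cite[Appendix H]{renewal} and comes from the
martingale strong law \cite[Corollary 2]{stability}.

This paper proves the theorem from two short lemmas instead. Lemma
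\ref{lem:dual} compares the minimized ratio directly with an arbitrary feasible
algorithm, treating the queue vector as a constant. This removes the first two
results. Lemma \ref{lem:queue} uses the summed drift inequality twice: once in
expectation, as usual, and once with absolute values. The second use gives
sublinear queue growth in three lines. Applied to one extra queue, it also gives
linear growth of elapsed time. No convex sets, subsequences, tail estimates, or
laws of large numbers are needed. Beyond basic properties of expectation, the
only tool in the proof of Theorem \ref{thm:main} is the Cauchy--Schwarz
inequality.

The algorithms, the two theorems, and the quadratic drift calculation are from
\cite{renewal} (see also \cite[Chapter 7]{book}), and the ratio rule goes back
to Li and Neely \cite{li}. The shortest earlier presentations we know are in
\cite[Section II]{tutorial} and \cite[Section 1.1.4]{wei}. Both start from an
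optimal i.i.d. algorithm. The first has finitely many processing modes and a
deterministic lower bound on frame length. The second assumes compactness and
treats expectations only. Recent work on adaptive renewal optimization
\cite{adaptive} analyzes a different algorithm, again by comparison with an
optimal stationary rule.

The closest precedent for Lemma \ref{lem:dual} is the work of Huang and Neely
\cite{huang} on slotted networks. They bound the drift-plus-penalty expression
by a dual function evaluated at the queue vector, and bound that function by the
optimal cost. They deduce the latter bound from a zero duality gap theorem,
proved by convexification. Here we prove only the easy direction, by an
averaging step similar to \cite[Lemma 1]{tutorial}. The conclusion of Lemma
\ref{lem:queue} is essentially \cite[Theorem 3]{stability}, and strong laws
derived from second moments of partial sums are classical (see \cite{lyons}).
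Our proof of it combines a discrete form of the familiar estimate
$f(t)^2\leq f(0)^2+2\int_0^t|ff'|$ with the weighted series device known from
Kronecker's lemma. What we add is the observation that these elementary steps
suffice for the full theorem.

\section{Renewal System Model}

We use the model of \cite{renewal}. On each frame $r\in\{0,1,2,\ldots\}$, an
\emph{algorithm} selects a policy $\pi[r]$ from an abstract set $\mathcal{P}$.
The selection may be randomized and may depend on the past. The frame then has a
length $T[r]>0$, an objective penalty $y_0[r]$, a vector of constrained
penalties $\bv{y}[r]=(y_1[r],\ldots,y_L[r])$, and a vector of attributes
$\bv{x}[r]=(x_1[r],\ldots,x_M[r])$. Given $\pi[r]=\pi$, these outcomes are
independent of the past (including initial conditions), with a law that depends
only on $\pi$. We write $\hat{T}(\pi)$, $\hat{y}_0(\pi)$, $\hat{\bv{y}}(\pi)$,
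$\hat{\bv{x}}(\pi)$ for random variables with that law.

For integers $R>0$, define the elapsed time and the expected length per frame by
\[
t[R]\triangleq\sum_{r=0}^{R-1}T[r],\qquad
\overline{T}[R]\triangleq\frac1R\sum_{r=0}^{R-1}\E{T[r]}.
\]
Define $\overline{y}_0[R]$, $\overline{\bv{y}}[R]$, $\overline{\bv{x}}[R]$ in
the same way as $\overline{T}[R]$. Inequalities and maxima of vectors are
entrywise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Optimization Objective}

Fix $\bv{c}=(c_1,\ldots,c_L)\in\mathbb{R}^L$. The problem is:
\begin{align}
\text{Minimize:}\quad &\limsup_{R\to\infty}\overline{y}_0[R]/\overline{T}[R]
\label{eq:objective}\\
\text{Subject to:}\quad &\limsup_{R\to\infty}\overline{y}_l[R]/\overline{T}[R]
\leq c_l,\quad 1\leq l\leq L. \label{eq:feasible}
\end{align}
An algorithm is \emph{feasible} if it satisfies (\ref{eq:feasible}). We assume
throughout that one exists, and let $\ropt$ be the infimum of
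(\ref{eq:objective}) over all feasible algorithms.

\subsection{Boundedness Assumptions}

As in \cite{renewal}, there are finite constants such that every
$\pi\in\mathcal{P}$ satisfies
\begin{gather*}
0<T^{min}\leq\mathbb{E}\{\hat{T}(\pi)\}\leq T^{max},\\
y_0^{min}\leq\E{\hat{y}_0(\pi)}\leq y_0^{max},\\
x_m^{min}\leq\E{\hat{x}_m(\pi)}\leq x_m^{max},\quad 1\leq m\leq M.
\end{gather*}
The second moments of $\hat{T}(\pi)$, $\hat{\bv{y}}(\pi)$, and
$\hat{\bv{x}}(\pi)$ are bounded uniformly in $\pi$. Hence the ratios in
(\ref{eq:objective})--(\ref{eq:feasible}) are bounded, and $\ropt$ is finite.
Individual frames may be arbitrarily short, and $\hat{y}_0(\pi)$ need not have a
second moment.

\subsection{Comparison with Feasible Algorithms}

Fix $V\geq0$. For each vector $\bv{z}\geq\bv{0}$ in $\mathbb{R}^L$, define the
finite number
\[
\theta(\bv{z})\triangleq\inf_{\pi\in\mathcal{P}}
\frac{\E{V\hat{y}_0(\pi)+\bv{z}\cdot\hat{\bv{y}}(\pi)}}
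     {\mathbb{E}\{\hat{T}(\pi)\}}.
\]

\begin{lem}[Weak Duality]\label{lem:dual}
For all $\bv{z}\geq\bv{0}$,
\[ \theta(\bv{z})\leq V\ropt+\bv{z}\cdot\bv{c}. \]
\end{lem}

\begin{IEEEproof}
Run any feasible algorithm. Conditioning on $\pi[r]$ shows that
$\theta(\bv{z})\E{T[r]}\leq\E{Vy_0[r]+\bv{z}\cdot\bv{y}[r]}$. Sum over $r<R$ and
divide by $R\overline{T}[R]$:
\begin{equation}\label{eq:average}
\theta(\bv{z})\leq V\frac{\overline{y}_0[R]}{\overline{T}[R]}
+\bv{z}\cdot\frac{\overline{\bv{y}}[R]}{\overline{T}[R]}.
\end{equation}
Take the $\limsup$, using (\ref{eq:feasible}) and the non-negativity of $V$ and
$\bv{z}$. Then take the infimum over feasible algorithms.
\end{IEEEproof}

\section{Optimizing Time Averages}

The constraints are enforced by \emph{virtual queues}, which start from
$\bv{Z}[0]\geq\bv{0}$ and evolve as
\begin{equation}\label{eq:z}
\bv{Z}[r+1]=\max\big[\bv{Z}[r]+\bv{y}[r]-\bv{c}T[r],\,\bv{0}\big].
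\end{equation}
Let $L(\bv{q})\triangleq\frac12\|\bv{q}\|^2$ be the quadratic Lyapunov function.
The next lemma contains everything we need about queues. It allows arbitrary
dependence among its random vectors.

\begin{lem}[Queue Growth]\label{lem:queue}
Let $\bv{Q}[r+1]=\max[\bv{Q}[r]+\bv{a}[r],\bv{0}]$, where $\bv{Q}[0]\geq\bv{0}$
and $\E{L(\bv{Q}[0])}<\infty$. Suppose there are finite constants $B$, $K$ such
that, for all $r$,
\[
\tfrac12\E{\|\bv{a}[r]\|^2}\leq B,\qquad \E{\bv{Q}[r]\cdot\bv{a}[r]}\leq K.
\]
Then:

a) For all $R>0$ we have $\sum_{r<R}\bv{a}[r]\leq\bv{Q}[R]$ and
\begin{multline}\label{eq:mean}
\E{L(\bv{Q}[R])}\leq\E{L(\bv{Q}[0])}+BR\\
+\sum_{r<R}\E{\bv{Q}[r]\cdot\bv{a}[r]}.
\end{multline}

b) $\E{\|\bv{Q}[R]\|}/R\to0$, and $\bv{Q}[R]/R\to\bv{0}$ with probability 1.
\end{lem}

\begin{IEEEproof}
The first claim follows by summing $\bv{a}[r]\leq\bv{Q}[r+1]-\bv{Q}[r]$. Next,
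put $w[r]\triangleq\bv{Q}[r]\cdot\bv{a}[r]+\frac12\|\bv{a}[r]\|^2$. Because
$\max[u,0]^2\leq u^2$, we have $L(\bv{Q}[r+1])\leq L(\bv{Q}[r])+w[r]$. Hence
every $\bv{Q}[r]$ is square integrable, by induction, and
\begin{equation}\label{eq:path}
L(\bv{Q}[R])\leq L(\bv{Q}[0])+\sum_{r<R}w[r].
\end{equation}
Taking expectations gives (\ref{eq:mean}). Thus $\E{\|\bv{Q}[R]\|^2}=O(R)$, and
so $\E{\|\bv{Q}[R]\|}=O(\sqrt{R})$.

For the probability 1 statement, Cauchy--Schwarz gives
\[
\E{|w[r]|}\leq\sqrt{2B\,\E{\|\bv{Q}[r]\|^2}}+B=O(\sqrt{r+1}).
\]
Therefore $W\triangleq\sum_{r\geq0}|w[r]|/(r+1)^{7/4}$ has finite mean, and so
is finite with probability 1. When it is finite, (\ref{eq:path}) gives
\[
L(\bv{Q}[R])\leq L(\bv{Q}[0])+WR^{7/4}=o(R^2),
\]
which means that $\bv{Q}[R]/R\to\bv{0}$.
\end{IEEEproof}

\subsection{The Drift-Plus-Penalty Ratio Algorithm}

On frame $r$, the algorithm of \cite{renewal} looks at $\bv{Z}[r]$, picks a
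policy that nearly attains the infimum $\theta(\bv{Z}[r])$, and then applies
(\ref{eq:z}). The permitted error is as follows.

\begin{defn}\label{def:approx}
For $C\geq0$, the choice $\pi[r]$ is a \emph{$C$-additive approximation} if
\[
\frac{\E{Vy_0[r]+\bv{Z}[r]\cdot\bv{y}[r]\mid\bv{Z}[r]}}{\E{T[r]\mid\bv{Z}[r]}}
\leq C+\theta(\bv{Z}[r]).
\]
\end{defn}

This agrees with \cite[Definition 1]{renewal}, since the outcome of a fixed
policy is independent of $\bv{Z}[r]$. Let $B$ be any finite constant with
\begin{equation}\label{eq:B}
\tfrac12\E{\|\bv{y}[r]-\bv{c}T[r]\|^2}\leq B\quad\text{for all }r.
\end{equation}
The second moment assumptions provide one. The constant $B$ of \cite{renewal}
bounds the same expectation conditioned on $\bv{Z}[r]$, so it satisfies
(\ref{eq:B}).

\begin{thm}[{Algorithm Performance \cite[Theorem 1]{renewal}}]\label{thm:main}
Suppose (\ref{eq:feasible}) is feasible and $\E{L(\bv{Z}[0])}<\infty$. Let
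$V\geq0$ and $C\geq0$, and let every $\pi[r]$ be a $C$-additive approximation.
Then:

a) For each $l\in\{1,\ldots,L\}$,
\begin{align}
\limsup_{R\to\infty}\overline{y}_l[R]/\overline{T}[R]&\leq c_l,
\label{eq:a-mean}\\
\limsup_{R\to\infty}\frac{\sum_{r<R}y_l[r]}{\sum_{r<R}T[r]}&\leq c_l
\quad\text{with probability 1.}\label{eq:a-path}
\end{align}

b) If $V>0$, then for each integer $R>0$,
\begin{equation}\label{eq:b}
\frac{\overline{y}_0[R]}{\overline{T}[R]}\leq\ropt
+\frac{B/\overline{T}[R]+C}{V}+\frac{\E{L(\bv{Z}[0])}}{VR\overline{T}[R]}.
\end{equation}
In particular,
\[
\limsup_{R\to\infty}\frac{\overline{y}_0[R]}{\overline{T}[R]}
\leq\ropt+\frac{B/T^{min}+C}{V}.
\]
\end{thm}

\begin{IEEEproof}
Put $\bv{a}[r]\triangleq\bv{y}[r]-\bv{c}T[r]$. Lemma \ref{lem:dual} holds for
every $\bv{z}\geq\bv{0}$, so the ratio in Definition \ref{def:approx} is at most
$C+V\ropt+\bv{Z}[r]\cdot\bv{c}$. Multiply by the denominator, take expectations,
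and rearrange:
\begin{multline}\label{eq:key}
\E{\bv{Z}[r]\cdot\bv{a}[r]}\\
\leq(C+V\ropt)\E{T[r]}-V\E{y_0[r]}.
\end{multline}
The right side is at most
$K\triangleq(C+V|\ropt|)T^{max}-Vy_0^{min}$. Thus Lemma \ref{lem:queue} applies
to $\bv{Z}[r]$. Inserting (\ref{eq:key}) into (\ref{eq:mean}) gives
\[
0\leq\frac{\E{L(\bv{Z}[0])}}{R}+B+(C+V\ropt)\overline{T}[R]-V\overline{y}_0[R].
\]
Dividing by $V\overline{T}[R]$ proves (\ref{eq:b}), and
$\overline{T}[R]\geq T^{min}$ gives the rest of part (b).

For part (a), Lemma \ref{lem:queue}(a) gives
$\sum_{r<R}y_l[r]\leq c_l\,t[R]+Z_l[R]$. Hence
\begin{align}
\frac{\overline{y}_l[R]}{\overline{T}[R]}&\leq c_l+\frac{\E{Z_l[R]}}{RT^{min}},
\label{eq:viol-mean}\\
\frac{\sum_{r<R}y_l[r]}{t[R]}&\leq c_l+\frac{Z_l[R]/R}{t[R]/R}.
\label{eq:viol-path}
\end{align}
By Lemma \ref{lem:queue}(b), the first line proves (\ref{eq:a-mean}), and the
second proves (\ref{eq:a-path}) once we know that
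\begin{equation}\label{eq:clock}
\liminf_{R\to\infty}t[R]/R\geq T^{min}\quad\text{with probability 1.}
\end{equation}

To see this, define one more queue by $U[0]=0$ and
\[ U[r+1]=\max\big[U[r]+T^{min}-T[r],\,0\big]. \]
The inputs $T^{min}-T[r]$ have bounded second moments. Since $U[r]$ is
determined by earlier frames, $\E{T[r]\mid U[r]}\geq T^{min}$, and so
$\E{U[r](T^{min}-T[r])}\leq0$. Lemma \ref{lem:queue} now gives
$RT^{min}-t[R]\leq U[R]=o(R)$ with probability 1, which proves
(\ref{eq:clock}).
\end{IEEEproof}

The convergence time estimate of \cite[Appendix B]{renewal} is also immediate.
From (\ref{eq:mean}) and (\ref{eq:viol-mean}),
\[
\frac{\overline{y}_l[R]}{\overline{T}[R]}\leq c_l+\frac{1}{T^{min}}
\sqrt{\frac{2(B+K)}{R}+\frac{\E{\|\bv{Z}[0]\|^2}}{R^2}},
\]
where $K$ is affine in $V$. Further, the exponent $7/4$ in Lemma \ref{lem:queue}
can be lowered to any number above $3/2$. Thus, for each $\epsilon>0$, the last
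term of (\ref{eq:viol-path}) is $O(R^{-1/4+\epsilon})$ with probability 1.

\section{Utility Optimization}

Now let $\phi:\mathbb{R}^M\to\mathbb{R}$ be concave, hence continuous, and
entrywise non-decreasing. Write
$\bv{\xi}[R]\triangleq\overline{\bv{x}}[R]/\overline{T}[R]$, and let $\uopt$ be
the supremum of $\limsup_{R\to\infty}\phi(\bv{\xi}[R])$ over feasible
algorithms. Under any algorithm, $\bv{\xi}[R]$ lies in the rectangle
$\mathcal{R}$ of vectors $\bv{\gamma}$ that satisfy, for each $m$,
\[
\min\Big[\frac{x_m^{min}}{T^{min}},\frac{x_m^{min}}{T^{max}}\Big]
\leq\gamma_m\leq
\max\Big[\frac{x_m^{max}}{T^{min}},\frac{x_m^{max}}{T^{max}}\Big].
\]
In particular, $\uopt$ is finite.\footnote{We correct two evident misprints in
the arXiv version of \cite{renewal}: the upper endpoint there has $T^{max}$ in
both denominators, and the $\limsup$ form of the utility problem is labeled as a
minimization. In (\ref{eq:approx2}) we condition on all queues, as in
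\cite[Appendix F]{renewal}.}

The utility algorithm of \cite{renewal} keeps the queues (\ref{eq:z}). It adds
auxiliary vectors $\bv{\gamma}[r]\in\mathcal{R}$ and queues
\[
\bv{G}[r+1]=\max\big[\bv{G}[r]+T[r]\bv{\gamma}[r]-\bv{x}[r],\,\bv{0}\big],
\]
with $\bv{G}[0]\geq\bv{0}$. The combined queue vector and its input are
\begin{align*}
\bv{Q}[r]&\triangleq(\bv{Z}[r],\bv{G}[r]),\\
\bv{a}[r]&\triangleq\big(\bv{y}[r]-\bv{c}T[r],\;T[r]\bv{\gamma}[r]-\bv{x}[r]\big).
\end{align*}
For non-negative vectors $\bv{z}$ and $\bv{g}$, define
\begin{align*}
\psi(\bv{g})&\triangleq\max_{\bv{\gamma}\in\mathcal{R}}
\big[V\phi(\bv{\gamma})-\bv{g}\cdot\bv{\gamma}\big],\\
h(\bv{z},\bv{g})&\triangleq\inf_{\pi\in\mathcal{P}}
\frac{\E{\bv{z}\cdot\hat{\bv{y}}(\pi)-\bv{g}\cdot\hat{\bv{x}}(\pi)}}
     {\mathbb{E}\{\hat{T}(\pi)\}}.
\end{align*}
On frame $r$, the algorithm takes $\bv{\gamma}[r]$ to attain $\psi(\bv{G}[r])$,
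and takes $\pi[r]$ so that
\begin{equation}\label{eq:approx2}
\frac{\E{\bv{Z}[r]\cdot\bv{y}[r]-\bv{G}[r]\cdot\bv{x}[r]\mid\bv{Q}[r]}}
     {\E{T[r]\mid\bv{Q}[r]}}\leq C+h(\bv{Q}[r]).
\end{equation}
Let $D$ be any finite constant with $\frac12\E{\|\bv{a}[r]\|^2}\leq D$ for all
$r$, such as the constant $D$ of \cite{renewal}.

\begin{thm}[{Utility Performance \cite[Theorem 2]{renewal}}]\label{thm:utility}
Suppose (\ref{eq:feasible}) is feasible and $\E{L(\bv{Q}[0])}<\infty$. Run the
above algorithm with $V\geq0$ and $C\geq0$. Then:

a) Both (\ref{eq:a-mean}) and (\ref{eq:a-path}) hold for each
$l\in\{1,\ldots,L\}$.

b) If $V>0$, then
\[
\liminf_{R\to\infty}\phi\left(\frac{\overline{\bv{x}}[R]}{\overline{T}[R]}\right)
\geq\uopt-\frac{D}{VT^{min}}-\frac{C}{V}.
\]
\end{thm}

\begin{IEEEproof}
First fix $\bv{z},\bv{g}\geq\bv{0}$ and run any feasible algorithm. The
averaging that led to (\ref{eq:average}) gives
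$h(\bv{z},\bv{g})\leq\bv{z}\cdot\overline{\bv{y}}[R]/\overline{T}[R]
-\bv{g}\cdot\bv{\xi}[R]$. Since $\bv{\xi}[R]\in\mathcal{R}$,
\begin{align*}
V\phi(\bv{\xi}[R])&\leq\psi(\bv{g})+\bv{g}\cdot\bv{\xi}[R]\\
&\leq\psi(\bv{g})-h(\bv{z},\bv{g})
+\bv{z}\cdot\overline{\bv{y}}[R]/\overline{T}[R].
\end{align*}
Take the $\limsup$, and then the supremum over feasible algorithms:
\begin{equation}\label{eq:dual2}
h(\bv{z},\bv{g})-\bv{z}\cdot\bv{c}-\psi(\bv{g})\leq-V\uopt.
\end{equation}

Now run the algorithm of the theorem. By the choice of $\bv{\gamma}[r]$,
\begin{align*}
&\bv{Q}[r]\cdot\bv{a}[r]-VT[r]\phi(\bv{\gamma}[r])\\
&\quad=\bv{Z}[r]\cdot\bv{y}[r]-\bv{G}[r]\cdot\bv{x}[r]\\
&\qquad-T[r]\big(\bv{Z}[r]\cdot\bv{c}+\psi(\bv{G}[r])\big).
\end{align*}
Condition on $\bv{Q}[r]$, apply (\ref{eq:approx2}) and (\ref{eq:dual2}), and
take expectations:
\begin{multline}\label{eq:key2}
\E{\bv{Q}[r]\cdot\bv{a}[r]}\leq V\E{T[r]\phi(\bv{\gamma}[r])}\\
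+(C-V\uopt)\E{T[r]}.
\end{multline}
The right side is bounded because $\phi$ is bounded on $\mathcal{R}$, so Lemma
\ref{lem:queue} applies to $\bv{Q}[r]$. Part (a) follows from Lemma
\ref{lem:queue}(b) and (\ref{eq:viol-mean})--(\ref{eq:clock}), whose derivations
hold unchanged.

For part (b), insert (\ref{eq:key2}) into (\ref{eq:mean}), divide by
$VR\overline{T}[R]$, and use $\overline{T}[R]\geq T^{min}$. This gives the first
of the inequalities
\begin{align*}
&\uopt-\frac{C}{V}-\frac{D+\E{L(\bv{Q}[0])}/R}{VT^{min}}\\
&\qquad\leq\frac{\sum_{r<R}\E{T[r]\phi(\bv{\gamma}[r])}}{R\overline{T}[R]}\\
&\qquad\leq\phi\left(\frac{\sum_{r<R}\E{T[r]\bv{\gamma}[r]}}
                          {R\overline{T}[R]}\right)\\
&\qquad\leq\phi\left(\bv{\xi}[R]+\frac{\E{\bv{G}[R]}}{R\overline{T}[R]}\right).
\end{align*}
The second is Jensen's inequality for the probability measure
$T[r](\omega)\,\mathbb{P}(d\omega)/(R\overline{T}[R])$ on pairs $(r,\omega)$
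with $r<R$. (This change of measure is also used in \cite[Lemma 1]{adaptive}.)
The third uses monotonicity of $\phi$ and the bound
$\sum_{r<R}(T[r]\bv{\gamma}[r]-\bv{x}[r])\leq\bv{G}[R]$ from Lemma
\ref{lem:queue}(a). Finally, $\E{\bv{G}[R]}/(R\overline{T}[R])\to\bv{0}$ by
Lemma \ref{lem:queue}(b). Since $\bv{\xi}[R]$ stays in $\mathcal{R}$ and $\phi$
is uniformly continuous on bounded sets, letting $R\to\infty$ proves part (b).
\end{IEEEproof}

\section{Conclusion}

Both performance theorems for the drift-plus-penalty ratio algorithm follow from
two facts. For each fixed queue vector, the minimized ratio is bounded by the
weighted performance of any feasible algorithm. The drift inequality bounds the
second moment of the queues, and that bound, fed back into the same inequality,
controls their sample paths. The second fact involves only unconditional
moments, so it applies to any controller whose queues meet the hypotheses of
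Lemma \ref{lem:queue}.

\end{document}
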